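# When does iterative shrinkage with an exact line search cancel coordinates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malgouyres and Zeng observed that Elad's algorithm for Basis Pursuit Denoising, a soft thresholding followed by an exact line search, cancelled no coordinate in their experiments. We ask when this can last forever.

For a non degenerate problem with unit atoms, let $m$ and $L$ be the extreme eigenvalues of the Gram matrix of the active atoms. If $m+L\le2$ and the search is limited to $[0,1]$, the support of the solution is reached from almost every nearby point. If $1$ lies strictly between the harmonic and the arithmetic mean of $m$ and $L$, there is an open set of starting points from which no coordinate ever vanishes.

We then start from zero, with a random dictionary and a noiseless datum with coefficients $\pm1$, in an explicit range of parameters where the model recovers the support. The limited search has a sharp transition when the threshold crosses $(9-12\ln2)/(12\ln2-7)\approx0.5177$. With probability tending to one, it keeps every false atom forever below this value, and removes them all in a bounded number of iterations above it.

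**AMS Classification:** 65K05, 90C25, 60B20

**Keywords:** Basis Pursuit, exact line search, support identification, steepest descent

## 1 Introduction

### 1.1 Recollection on Elad's algorithm

Basis Pursuit Denoising approximates a datum $v\in\mathbb R^N$ with few atoms of a finite dictionary $(\psi_i)_{i\in I}$. We take atoms of unit norm and write $A$ for the matrix having them as columns. For a threshold $\gamma>0$, the model minimizes

$$f(\lambda)=\tfrac12\|A\lambda-v\|^2+\gamma\|\lambda\|_1 .$$

The minimizers are the fixed points of

$$T(\lambda)=\mathrm{soft}\big(\lambda+A^T(v-A\lambda)\big),\qquad \mathrm{soft}(u)_i=\mathrm{sign}(u_i)\max(|u_i|-\gamma,0).$$

Elad's parallel coordinate descent [5] searches along the line joining $\lambda$ to $T(\lambda)$; see Table 1. The *free* version is the one tested by Malgouyres and Zeng [12]. The *limited* version forbids going past $T(\lambda)$, as is common in related methods [7, 17].

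> - Choose $\lambda^0$.
> - For $k=0,1,\dots$, as long as $T(\lambda^k)\ne\lambda^k$:
>   1. Set $d^k=T(\lambda^k)-\lambda^k$.
>   2. Let $t_k$ minimize $f(\lambda^k+td^k)$ over $t\in\mathbb R$ (free version) or $t\in[0,1]$ (limited version).
>   3. Set $\lambda^{k+1}=\lambda^k+t_kd^k$.

TAB. 1 – The two versions of the algorithm.

Malgouyres and Zeng compare algorithms by counting the non-zero coordinates of the iterates. Their predual method produces sparse decompositions, whereas Elad's algorithm cancels nothing [12, Section 3.4]. Would it have been enough to wait?

The answer is not obvious. A coordinate discarded by $T$ is multiplied by $1-t_k$, so it disappears only if $t_k=1$. But for the same reason $t\mapsto f(\lambda^k+td^k)$ has a corner at $t=1$, and an exact line search often stops at a corner.

We say that the algorithm *identifies the support* if $\lambda^k$ has the support of the solution for all large $k$. Our purpose is to find out when it does.

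Throughout, we assume that the problem is *non degenerate*. This means that $f$ has a minimizer $\lambda^*$ whose support $S$ and its complement $Z=I\setminus S$ are non-empty, and that

$$H=A_S^TA_S\ \text{ is invertible},\qquad \kappa=A_Z^T(v-A\lambda^*)\ \text{ satisfies }\ \|\kappa\|_\infty<\gamma .$$

We write $e=\mathrm{sign}(\lambda^*_S)$, and $m,L$ for the extreme eigenvalues of $H$. Since $H$ has a unit diagonal, either $H=\mathrm{Id}$ or $m<1<L$.

### 1.2 Sketch of the paper

Section 2 studies the algorithm near the solution. We reduce it to a perturbed steepest descent (Sections 2.1 and 2.2) and show that the zigzag of steepest descent can keep the step away from $1$ forever (Section 2.3). This leads to the threshold $m+L=2$ of Theorem 1 (Section 2.4).

Section 3 follows the whole trajectory from $\lambda^0=0$, for the random model of Section 3.1. The steps are computed in Section 3.2. The main result, Theorem 2, is stated in Section 3.3 and proved in the Appendix. Section 3.4 compares these results with existing ones.

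## 2 Behavior near the solution

### 2.1 Reduced formulation

Write $\lambda=\lambda^*+(x,z)$ with $x\in\mathbb R^S$ and $z\in\mathbb R^Z$. Set $G=A^TA$, $B=A_S^TA_Z$ and

$$\delta=\min\Big(\min_{i\in S}|\lambda_i^*|,\ \gamma-\|\kappa\|_\infty\Big),\qquad \sigma(z)=\gamma\|z\|_1-\langle\kappa,z\rangle .$$

Then $\delta\|z\|_1\le\sigma(z)\le2\gamma\|z\|_1$. Replacing $\|\lambda_S\|_1$ by $\langle e,\lambda_S\rangle$ in $f$ gives

$$\tilde f(\lambda)=f(\lambda^*)+\tfrac12\|A(x,z)\|^2+\sigma(z).$$

We have $\tilde f\le f$, with equality when $\|x\|_\infty<\delta$. In particular $\lambda^*$ is the only minimizer of $f$.

Put $g=Hx+Bz$, $y=A(x,z)$ and $y'=A(g,z)$. The *reduced iteration* is

$$x^+=x-tg,\qquad z^+=(1-t)z, \tag{1}$$

where $t$ minimizes, over $\mathbb R$ or over $[0,1]$,

$$\varphi(t)=\tfrac12\|y-ty'\|^2+\sigma\big((1-t)z\big). \tag{2}$$

For $\lambda\neq\lambda^*$ this minimizer is unique, since $y'=0$ forces $z\ne0$.

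**Proposition 1**

1. *If $\|(G-\mathrm{Id})(x,z)\|_\infty<\delta$, then $T(\lambda)$ has support $S$. If moreover $\|x^+\|_\infty<\delta$, the step of Table 1 is given by (1).*
2. *Both versions converge to $\lambda^*$ from any starting point. The point $\lambda^*$ has arbitrarily small invariant neighborhoods on which they are given by (1).*

*Proof.* We have $\lambda+A^T(v-A\lambda)=(\lambda_S^*+\gamma e,\kappa)-(G-\mathrm{Id})(x,z)$. So the first hypothesis shows that $T(\lambda)$ has signs $(e,0)$ and equals $\lambda-(g,z)$. By the second, the minimizer of $\tilde f$ on the line is a point where $\tilde f=f$. It is therefore the minimizer of $f$.

For $t\in[0,1]$ and $d=T(\lambda)-\lambda$, convexity of $\|\cdot\|_1$ and the optimality condition of soft thresholding give

$$f(\lambda+td)\le f(\lambda)-t\|d\|^2+\tfrac12t^2\|A\|^2\|d\|^2. \tag{3}$$

Taking $t=\|A\|^{-2}$ shows that $d^k\to0$. The iterates are bounded, so they converge to $\lambda^*$. The sublevel sets of $\tilde f$ shrink to $\lambda^*$ and are invariant under (1). The small ones are the required neighborhoods. □

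The derivative at $t=1$ of the quadratic part of (2) is $O(\|(x,z)\|^2)$. Hence $t=1$ as soon as $\|z\|$ exceeds a fixed multiple of $\|(x,z)\|^2$. Most points near $\lambda^*$ thus lose all their false coordinates at once. A trajectory that never does so must stay in a cusp $\|z\|=O(\|x\|^2)$.

### 2.2 Two estimates on steepest descent

When $z=0$, the free version is steepest descent on a quadratic. For $g\ne0$ and $\hat g=g/\|g\|$, set

$$\rho(g)=\langle\hat g,H\hat g\rangle,\qquad V(g)=\|H\hat g-\rho(g)\hat g\|^2,\qquad \Phi(g)=\frac{\rho(g)\hat g-H\hat g}{\sqrt{V(g)}} .$$

The step is $1/\rho(g)$, and $\Phi(g)$ is the direction of the next gradient. The numbers $\rho(g)$ and $V(g)$ are the mean and the variance of the spectral measure of $\hat g$, so that $V(g)\le(L-m)^2/4$.

Suppose $V(g)>0$. Put $q_0=\hat g$ and $q_1=-\Phi(g)$, and write $Hq_1=\sqrt{V(g)}\,q_0+\rho(q_1)q_1+r$ with $r$ orthogonal to $q_0$ and $q_1$. Then $V(\Phi g)=V(g)+\|r\|^2$. Moreover $\Phi^2g$ is proportional to $\sqrt{V(g)}\,q_0+r$, and $\langle r,Hq_0\rangle=0$. It follows that

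$$V(\Phi g)\ge V(g),\qquad |\rho(\Phi^2g)-\rho(g)|\le(L-m)\,\frac{V(\Phi g)-V(g)}{V(\Phi g)}. \tag{4}$$

The first inequality is Akaike's [1]. The second says that the zigzag can change only by increasing the variance.

### 2.3 A trap for the false coordinates

We measure the weight of the false coordinates by

$$\varepsilon=\max\big(\gamma\|z\|_1,\ \|A_Zz\|^2\big)\big/\|g\|^2 .$$

Let $\eta\in(0,\frac12]$ be such that $\eta\le m$ and $L\le1/\eta$. We write $O_\eta(X)$ for a quantity bounded by $\eta^{-C}X$, with $C$ an absolute constant.

Since $A_S^Ty=g$, the vector $y$ is the sum of $A_SH^{-1}g$ and an orthogonal projection of $A_Zz$. For $\varepsilon\le1$, this gives

$$\langle y,y'\rangle=\|g\|^2\big(1+O_\eta(\sqrt\varepsilon)\big),\qquad \|y'\|^2=\|g\|^2\big(\rho(g)+O_\eta(\sqrt\varepsilon)\big).$$

The free minimizer of (2) satisfies $\big|t\|y'\|^2-\langle y,y'\rangle\big|\le2\gamma\|z\|_1$. Also, $g^+=g-t(Hg+Bz)$. So, when $V(g)\ge\eta$ and $\varepsilon$ is below a large enough absolute power of $\eta$,

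$$\frac1t=\rho(g)+O_\eta(\sqrt\varepsilon),\qquad \frac{g^+}{t\|g\|}=\sqrt{V(g)}\,\Phi(g)+O_\eta(\sqrt\varepsilon). \tag{5}$$

The limited step is $\min(t,1)$.

**Proposition 2** *There is an absolute constant $C_0$ with the following property. Consider the free reduced iteration, started at a point where $V_0=V(g_0)\ge2\eta$. Set*

$$\Delta=(L-m)\,\frac{(L-m)^2/4-V_0}{V_0},$$

*and let $J_0,J_1$ be the closed intervals of radius $\Delta+\eta$ centered at $\rho(g_0)$ and $\rho(\Phi g_0)$. Assume that they lie in $[\frac12,\infty)\setminus\{1\}$, that*

$$\max_{\rho\in J_0}|\rho(\rho-1)|\cdot\max_{\rho\in J_1}|\rho(\rho-1)|\le(1-\eta)(V_0-\eta)^2, \tag{6}$$

*and that $\varepsilon_0\le\eta^{C_0}$. Then $1/t_k\in J_{k\bmod2}$ for all $k$. In particular every $z_k$ is a non-zero multiple of $z_0$.*

*Proof.* We show by induction that $V(g_k)\ge V_0-\eta/2$ and $1/t_k\in J_{k\bmod2}$. Assume this for the indices $j<k$.

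Put $\tilde\rho_j=1/t_j$. Since $\tilde\rho_j\ge\frac12$, we have $|1-t_j|\le1$. As long as $\varepsilon_j$ is small, (5) gives $\|g_{j+1}\|^2\ge t_j^2(V_0-\eta)\|g_j\|^2$, and therefore

$$\varepsilon_{j+1}\le\varepsilon_j\,\frac{|\tilde\rho_j(\tilde\rho_j-1)|}{V_0-\eta}.$$

One such factor is $O_\eta(1)$, and by (6) the product of two consecutive ones is at most $1-\eta$. So $\varepsilon_j$ does remain small, and

$$\varepsilon_j=O_\eta\big((1-\eta)^{j/2}\varepsilon_0\big)\quad(j\le k),\qquad \sum_{j\le k}\sqrt{\varepsilon_j}=O_\eta(\sqrt{\varepsilon_0}).$$

On unit vectors with $V\ge\eta$, the maps $\rho$, $V$ and $\Phi$ are Lipschitz with constant $O_\eta(1)$. Let $D_j=V(\Phi g_j)-V(g_j)\ge0$. By (5),

$$V(g_k)=V_0+\sum_{j<k}D_j+O_\eta(\sqrt{\varepsilon_0}).$$

Hence $V(g_k)\ge V_0-O_\eta(\sqrt{\varepsilon_0})$, and the same holds at earlier indices. We also get $\sum_{j<k}D_j\le(L-m)^2/4-V_0+O_\eta(\sqrt{\varepsilon_0})$.

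Next, (4) and (5) give, for $j\le k-2$,

$$|\rho(g_{j+2})-\rho(g_j)|\le(L-m)\frac{D_j}{V(g_j)}+O_\eta(\sqrt{\varepsilon_j}+\sqrt{\varepsilon_{j+1}}).$$

Summing over the indices having the parity of $k$, we find that $1/t_k$ is within $\Delta+O_\eta(\sqrt{\varepsilon_0})$ of the center of $J_{k\bmod2}$. For $C_0$ large enough, this closes the induction. □

### 2.4 The threshold $m+L=2$

**Theorem 1** *Consider a non degenerate problem.*

1. *If $H=\mathrm{Id}$, both versions reach $\lambda^*$ in finitely many steps, from any starting point.*
2. *If $m+L\le2$, the limited version identifies the support from almost every point of a neighborhood of $\lambda^*$.*
3. *If $(m+L)\,|m+L-2|<(L-m)^2$, every neighborhood of $\lambda^*$ contains a non-empty open set of starting points from which no coordinate of the free version ever vanishes. If in addition $m+L>2$, the same holds for the limited version.*

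Together, the two conditions of the last statement read

$$\frac{2mL}{m+L}<1<\frac{m+L}2 .$$

The left inequality always holds when $m\le\frac12$. For such supports, the condition $m+L\le2$ in statement 2 is thus necessary and sufficient.

*Proof.* By Proposition 1 we may work in a small neighborhood of $\lambda^*$, with the reduced iteration.

*Statement 1.* Here $y-y'=-A_SBz$. The derivative at $t=1$ of the quadratic part of (2) is therefore $O(\|z\|\,\|(x,z)\|)$, and $t=1$. One step cancels $z$, and the next one cancels $x$.

*Statement 3.* Choose $g$ in the span of two eigenvectors for $m$ and $L$, with $\rho(g)=\frac{m+L}2+h$ and $h>0$ small. Then

$$\rho(\Phi g)=\tfrac{m+L}2-h,\qquad V(g)=\tfrac14(L-m)^2-h^2,\qquad \Delta=O(h^2).$$

Take $\eta$ much smaller than $h$. The intervals $J_0,J_1$ then lie in $(\frac12,\infty)\setminus\{1\}$, and the hypothesis makes (6) strict.

Let $x$ be a small multiple of $H^{-1}g$. Then choose $z$ with no zero coordinate, and so small that Proposition 2 applies. It also applies at all nearby points. If $m+L>2$, the intervals lie in $(1,\infty)$, so $t_k<1$ and the two versions coincide.

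*Statement 2.* We may assume $m<1<L$. Let $\Pi_\mu$ be the spectral projectors of $H$. For $\mu\in\{m,L\}$, a step (1) multiplies $\Pi_\mu\big(x-Bz/(1-\mu)\big)$ by $1-t\mu$. We write these two vectors as $\xi u_m$ and $\xi wu_L$, with unit vectors $u_m,u_L$ that stay fixed along the trajectory. Almost every starting point has $\xi\ne0$. Let $x^\circ$ be the component of $x$ in the other eigenspaces.

Consider a trajectory with $\xi_0\ne0$ that does not identify the support. Then $z_k\neq0$ and $t_k<1$ for all $k$, so each step is given by

$$t=\big(\langle y,y'\rangle+\sigma(z)\big)\big/\|y'\|^2. \tag{7}$$

By (3) the numerator is at least $\|(g,z)\|^2$, so $t_k\ge\|A\|^{-2}$. Moreover $t<1$ means

$$\sigma(z)<\|y'\|^2-\langle y,y'\rangle=\langle g,(H-\mathrm{Id})g\rangle+O(\|z\|\,\|(x,z)\|).$$

Hence $\rho(g_k)>1$ for all $k$.

For $m<\mu<2-m$, the ratio $|1-t\mu|/(1-tm)$ is bounded by a constant less than $1$ on $[\|A\|^{-2},1]$. Therefore $z_k/\xi_k\to0$, and then $x_k^\circ/\xi_k\to0$. It follows that

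$$g_k/\xi_k=mu_m+Lw_ku_L+o(1).$$

If $m+L<2$, then $w_k\to0$ too. So $\rho(g_k)\to m<1$, a contradiction.

Now let $m+L=2$. Then $|w_k|$ is non-increasing, and its limit is positive because $\rho(g_k)>1$. So $|1-t_kL|/(1-t_km)\to1$, which forces $t_k\to1$. Consequently

$$\omega_k=(\xi_k,\ x_k^\circ/\xi_k,\ z_k/\xi_k^2)\to0 ,$$

and (7) gives $|w_k|\to m/L$. The signs of $w_k$ eventually alternate.

Fix $u_m$, $u_L$ and the signs of $z$. The map defined by (1) and (7) is rational in $(w,\omega)$ and regular at $(\pm m/L,0)$. On $\omega=0$ it is steepest descent in a plane, so its square is the identity. Near these two points it contracts $\omega$, with limiting factors $1-m$, $(1-\mu)/(1-m)$ for $m<\mu<L$, and $0$.

Thus $w_{2k}$ converges uniformly on a complex neighborhood of $(m/L,0)$. Its limit is an analytic function $w_\infty$ with $w_\infty(w,0)=w$. The real set $\{w_\infty=m/L\}$ is therefore null. By Fubini's theorem, so is the union of these sets over $u_m$, $u_L$ and the signs of $z$. Our trajectory eventually enters this union.

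It remains to check that preimages of null sets are null. On each orthant for $z$, the map (1), (7) is rational in $(x,z)$. At $z=0$ we have $\nabla_gt=2(g-tHg)/\langle g,Hg\rangle$, so its Jacobian determinant there is $-(1-t)^{\#Z}\det(\mathrm{Id}-tH)$. This is not identically zero, which concludes the proof. □

Two examples illustrate the theorem.

- For a union of two orthonormal bases, the spectrum of $H$ is symmetric about $1$. Statement 2 applies to the limited version, while statement 3 applies to the free one unless $H=\mathrm{Id}$.
- If three active atoms have pairwise scalar products at least $\frac12$, interlacing gives $m\le\frac12$ and $L\ge2$. Both versions then fail on an open set. In the $8\times8$ translation invariant cosine dictionary of [12], it is enough that the constant atom be active at three consecutive positions.

## 3 Random dictionaries

The trap lies in a thin cusp. We now show that the usual initialization can nevertheless lead into it with probability tending to one.

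### 3.1 Description of the model

The atoms are independent and uniform on the unit sphere of $\mathbb R^N$, and $\#I\ge N$. We fix a set $S$ of $s$ atoms and signs $e\in\{\pm1\}^S$, and we take

$$v=A_Se,\qquad\lambda^0=0 .$$

As $N\to\infty$, we assume that $\ln\#I/\ln N\to p$ and $2s\ln N/N\to\theta>0$. The threshold $\gamma$ is fixed and satisfies

$$\gamma+\sqrt\theta<1,\qquad 0<\zeta<1,\quad\text{where }\ \zeta=p-\gamma^2/\theta . \tag{8}$$

The first condition ensures that the first iteration selects all the true atoms. The second ensures that it also selects about $N^\zeta$ false ones. Together they imply $p\theta<1$, the usual condition for support recovery [16]. Every $\gamma\in(0,1)$ satisfies (8) for suitable $p$ and $\theta$.

We write

$$c=s/N,\qquad h=\sqrt c,\qquad\beta=\frac{1+\gamma}{1-\gamma},\qquad K=\lceil h^{-5/4}\rceil .$$

### 3.2 Computing the steps

The spectrum of $H$ nearly fills the interval of center $1+c$ and radius $2\sqrt c$. The inverse steps will zigzag around $1+c$, and we must decide whether they cross $1$. We therefore need them with an error $o(c)$, much smaller than the width of the spectrum.

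The initial gradient is $g_0=-(H-\gamma)e$. Write $\mu=1+h^2+2hX$. The Marchenko–Pastur law has density proportional to $\sqrt{1-X^2}/\mu$ on $[-1,1]$. This leads us to the probability measures

$$d\nu_0\propto\frac{(\mu-\gamma)^2}{\mu}\sqrt{1-X^2}\,dX,\qquad d\nu_{k+1}\propto(X-r_k)^2\,d\nu_k,\qquad r_k=\int X\,d\nu_k .$$

Let $q_k=\frac{2k+1}{2k+4}$. It is the second moment of the law $P_k$ with density proportional to $X^{2k}\sqrt{1-X^2}$. Define

$$a_k=q_k-2\sum_{j<k}a_j .$$

The first values are $\frac14,\ 0,\ \frac18,\ -\frac1{20}$, and $a_k+a_{k+1}=\frac3{2(k+2)(k+3)}$. Hence $a_{2k}$ decreases to $a_\infty$ and $a_{2k+1}$ decreases to $-a_\infty$, where

$$a_\infty=\frac14-\frac32\sum_{k\ge0}\frac{(-1)^k}{(k+2)(k+3)}=3\ln2-2 .$$

**Proposition 3** *For fixed $\gamma\in(0,1)$ and $h\to0$, we have $r_k=2\beta h\,a_k+O(h^{5/4})$ uniformly for $k\le K+1$. Moreover, the variance of $\nu_K$ is $1-O(1/K)$.*

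*Proof.* Up to an additive constant, $\ln\big((\mu-\gamma)^2/\mu\big)$ has even part $O(h^2)$ and odd part $2\beta hX+O(h^3)$. Set $R_k=\sum_{j<k}r_j$ and define $\delta_k$ by

$$r_k=2\beta h\,q_k-2R_k+\delta_k,\qquad\text{that is,}\qquad R_{k+1}+R_k=2\beta h\,q_k+\delta_k. \tag{9}$$

For $k<10$, an induction gives $r_j=O(h)$ and $\prod_{j<k}(X-r_j)^2=X^{2k}-2R_kX^{2k-1}+O(h^2)$. Hence $\delta_k=O(h^2)$.

We claim that $|\delta_k|\le h^{5/2}$ for $10\le k\le K+1$. Assume this for the earlier indices. Then $\sum_{j<k}|\delta_j|=O(h^{5/4})$, and (9) gives

$$R_j=2\beta h\sum_{i<j}a_i+O(h^{5/4})\qquad(j\le k). \tag{10}$$

So $R_k$ and $r_0,\dots,r_{k-1}$ are $O(h)$. We also have $r_j+r_{j+1}=2\beta h(q_{j+1}-q_j)+\delta_{j+1}-\delta_j$, so that $\sum_{j<k-1}|r_j+r_{j+1}|=O(h)$. Grouping terms in pairs yields $\sum_{j<k}r_j^3=O(h^3)$.

On $\Omega=\{|X|\ge h^{1/4}\}$ we have $kh^2/X^2=O(h^{1/4})$. We expand $\ln(1-r_j/X)$ and separate even and odd powers. This shows that on $\Omega$ the measure $\nu_k$ is proportional to $(1+U)\exp(Y)\,P_k$, where $U$ is even, $Y$ is odd, and

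$$U=O\Big(\frac{kh^2}{X^2}\Big),\qquad Y=2\beta hX-\frac{2R_k}X+O\Big(\frac{h^3}{|X|^3}\Big).$$

Under both $P_k$ and $\nu_k$, the complement of $\Omega$ has mass $O\big(k^{3/2}(2h^{1/4})^{2k}\big)=O(h^5)$.

Let $\tilde{\mathbb E}$ be the expectation for the even law proportional to $(1+U)P_k$ on $\Omega$. Since $\int(1-X^2)X^{-2}\,dP_k=1/q_{k-1}-1=O(1/k)$, we have

$$\tilde{\mathbb E}X^{-2}=O(1),\qquad \tilde{\mathbb E}(1-X^2)=\frac{1-q_k+O(h^2)}{1+O(kh^2)}=1-q_k+O(h^2).$$

Therefore

$$r_k=\frac{\tilde{\mathbb E}(X\sinh Y)}{\tilde{\mathbb E}\cosh Y}+O(h^5)=2\beta h\,q_k-2R_k+O(h^3).$$

The constants do not depend on $k$, so the claim follows for small $h$. Then (10) gives the estimate on $r_k$.

The same computation gives $\int X^2d\nu_K=q_K+O(h^2)$, which proves the statement on the variance. □

### 3.3 The transition

By Proposition 3, the inverse steps to be expected are $1+c\,b_k$, where

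$$b_k=1+4\beta a_k .$$

The even and odd terms decrease to $1+\chi$ and $1-\chi$ respectively, with $\chi=4\beta a_\infty$. The equations $\chi=1$ and $\chi=\sqrt{17}$ define

$$\gamma_*=\frac{9-12\ln2}{12\ln2-7}\approx0.5177,\qquad \gamma_{**}=\frac{\sqrt{17}+8-12\ln2}{\sqrt{17}-8+12\ln2}\approx0.8569 .$$

Let $\Gamma$ be the set of $\gamma$ for which some $b_k$ vanishes. It is a sequence decreasing from $\frac23$ to $\gamma_*$. For $\gamma>\gamma_*$, let $k_0(\gamma)$ be the first index with $b_k<0$.

**Theorem 2** *In the model of Section 3.1, under (8), the following holds with probability tending to one. The minimizer of $f$ is unique and has support $S$. The first iterate has support $S\cup Z_1$, where $Z_1\subset Z$ has $N^{\zeta+o(1)}$ elements. Moreover:*

1. *If $\gamma<\gamma_*$, the two versions coincide, and $\lambda^k$ has support $S\cup Z_1$ for every $k\ge1$.*
2. *If $\gamma>\gamma_*$, the iterates of the limited version have support $S$ for every $k>k_0(\gamma)$.*
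3. *If $\gamma_*<\gamma<\gamma_{**}$ and $\gamma\notin\Gamma$, the iterates of the free version have support $S\cup Z_1$ for every $k\ge1$.*

*In these three cases, $T(\lambda^k)$ has support $S$ for every $k\ge1$.*

The proof is given in the Appendix.

For a dictionary of fixed redundancy we have $p=1$, and (8) becomes $\gamma<\min(\sqrt\theta,1-\sqrt\theta)$. Only case 1 then occurs. The thresholding rejects every false atom from the second iteration on, and the line search keeps them all forever.

The false coordinates do tend to zero, so what fails is the $l^0$ criterion. The last statement of the theorem gives a remedy: return $T(\lambda^k)$ rather than $\lambda^k$.

### 3.4 Existing results on identification

Under non degeneracy, finite identification is known for iterative thresholding [9], for forward-backward methods and their inertial variants [11], and for cyclic coordinate descent [10]. Bounds on the number of iterations are given in [13]. In all these methods the new coordinates are outputs of a thresholding, which is not the case in Table 1. The analyses of line search methods in [6, 15, 17] concern convergence.

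A prescribed step $t<1$ obviously prevents cancellation. We know of no earlier result deciding whether the exact step reaches $1$. Theorem 1 shows that non degeneracy is not sufficient, and gives a spectral threshold. Theorem 2 shows that failure can be typical.

The zigzag of steepest descent was explained by Akaike [1] and Forsythe [8], and in Hilbert spaces in [14]. The use of spectral measures and the computation of Section 2.2 belong to that theory. It describes the form of the limiting cycle. Theorem 2 also requires its amplitude, and its stability under the non-smooth term. The tridiagonal model used in the Appendix is from [4], and was applied to conjugate gradients in [3].

Some cases remain open. For the limited version, Theorem 1 does not cover $m+L>2$ with $1/m+1/L\le2$. For the free version, its third statement is only a sufficient condition, and we do not claim that $\gamma_{**}$ is sharp. Finally, Theorem 2 concerns random dictionaries in exact arithmetic, not the particular experiment of [12].

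## Appendix: proof of Theorem 2

All the estimates below hold together with probability tending to one. We call a quantity *negligible* if it is bounded by a fixed negative power of $N$. Since $K\ln(1/c)=o(\ln N)$, a negligible quantity remains so after multiplication by $c^{-O(K)}$.

The proof has four stages. We estimate the spectrum and the coordinates, then follow the reduced iteration, and finally check that it is the true one.

### Stage 1: spectral estimates

We obtain the atoms by normalizing Gaussian vectors with entries of variance $1/N$. Let $W$ be the Gram matrix of those indexed by $S$. We use two published facts.

- The singular values of an $N\times s$ standard Gaussian matrix lie in $[\sqrt N-\sqrt s-t,\ \sqrt N+\sqrt s+t]$ with probability at least $1-2\exp(-t^2/2)$ [2, Theorem II.13].
- In a suitable orthonormal basis beginning with the fixed vector $e/\sqrt s$, we have $NW=QQ^T$. Here $Q$ is lower bidiagonal with independent chi-distributed entries. Their degrees of freedom are $N,N-1,\dots$ on the diagonal and $s-1,s-2,\dots$ below it [4].

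Put $E=H-\mathrm{Id}$. We apply the first fact with $t=N^{1/10}$ to each column, to $S$, and to each set $S\cup\{j\}$. It shows that $\|H-W\|$ is negligible, that $L-m\le4h$ up to a negligible error, and that

$$\|E\|\le3h,\qquad \|A_S^T\psi_j\|\le3h\quad(j\in Z),\qquad\|v\|^2=s(1+o(1)).$$

By the second fact, the upper left block of size $K+5$ of $W$ differs negligibly from that of the Jacobi matrix with diagonal $1,1+c,1+c,\dots$ and off-diagonal entries $h$. This is the Jacobi matrix of the Marchenko–Pastur law.

Let $g_0=-(H-\gamma)e$. For that Jacobi matrix, the corresponding orbit of $\Phi$ has spectral measures $\nu_k$, and up to time $K+1$ it involves only this block. Its variances are at least $4c\,\mathrm{Var}(\nu_0)=c(1+o(1))$, by (4).

On $\{V\ge c/2\}$, the map $\Phi$ is Lipschitz in both the matrix and the vector, with constant $O(1/h)$. So the two orbits differ negligibly up to time $K+1$. Proposition 3 then gives, for the matrix $H$,

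$$\rho(\Phi^kg_0)=1+c\,b_k+O(c^{9/8})\quad(k\le K+1),\qquad V(\Phi^Kg_0)=4c\big(1+O(c^{5/8})\big). \tag{11}$$

### Stage 2: coordinate estimates

For a uniform unit vector $\psi$ and a fixed unit vector $w$, we have $\mathbb P(|\langle\psi,w\rangle|>t)\le2\exp(-Nt^2/2)$. When $t^2=O(\ln N/N)$, this probability equals $\exp(-Nt^2/2+o(\ln N))$, as one sees from the density of $\langle\psi,w\rangle$. A union bound gives

$$\|Ee\|_\infty\le\sqrt\theta+o(1),\qquad\|A_Z^Tv\|_\infty\le\sqrt{p\theta}+o(1)<1. \tag{12}$$

Similarly, if each vector $w_{i,l}$ is independent of $\psi_i$, then for all $i\in I$ and $l\ge0$ together,

$$|\langle\psi_i,w_{i,l}\rangle|\le C\sqrt{(l+1)\ln N/N}\;\|w_{i,l}\|. \tag{13}$$

For $x\in\mathbb R^S$, define the seminorm

$$[x]=\sup_{l\ge0}\ (6h)^{-l}\,\big\|(G-\mathrm{Id})(E^lx,0)\big\|_\infty .$$

It satisfies $[Ex]\le6h[x]$ and $\|Ex\|_\infty\le[x]$.

*The vector $e$.* We claim that $[e]=O(1)$. For a coordinate $j\in Z$, apply (13) to $A_SE^le$, whose norm is at most $2(3h)^l\sqrt s$.

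For $i\in S$, let $E_i$ and $e^{(i)}$ be obtained from $E$ and $e$ by setting to zero all entries with an index $i$. Splitting paths at their last visit to $i$ gives

$$(E^{l+1}e)_i=(E^{l+1})_{ii}\,e_i+\sum_{n=0}^l(E^{l-n})_{ii}\,\big\langle\psi_i,A_SE_i^ne^{(i)}\big\rangle .$$

The vectors $A_SE_i^ne^{(i)}$ are independent of $\psi_i$. By (13), the right side is $O\big((l+1)^{3/2}(3h)^l\big)$, and the claim follows.

*The solution.* Set $\lambda_S^*=e-\gamma H^{-1}e$ and $\lambda_Z^*=0$. Expanding $H^{-1}=\sum_l(-E)^l$ and using (12), we obtain $[\lambda_S^*]+\|\lambda^*\|_\infty=O(1)$ and

$$\min_{i\in S}e_i\lambda_i^*\ge1-\gamma-\gamma\sqrt\theta-o(1),\qquad\|\kappa\|_\infty\le\gamma\sqrt{p\theta}+o(1).$$

Since $A_S^T(v-A\lambda^*)=\gamma e$, this vector is the minimizer. The problem is non degenerate, and $\delta$ is bounded below by a positive constant.

*The false atoms.* By (8) and (12), $T(0)=(-g_0,\hat z)$ with $\hat z=\mathrm{soft}(A_Z^Tv)$ and $\|\hat z\|_\infty\le1$. Let $Z_1$ be the support of $\hat z$. Given $A_S$, its size is binomial with mean $N^{\zeta+o(1)}$. So $\#Z_1=N^{\zeta+o(1)}$.

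Write $u=A_Z\hat z=\alpha v+u^\perp$, with $u^\perp$ orthogonal to $v$. Then $|\alpha|\le\#Z_1/\|v\|^2$ is negligible. Given $A_S$ and $A_Z^Tv$, the vector $u^\perp$ is rotation invariant in $v^\perp$, and its squared norm has mean at most $\|\hat z\|^2$. Hence

$$\|\hat z\|_1+\|u\|^2\le N^{\zeta+o(1)}. \tag{14}$$

We claim that

$$\|(G-\mathrm{Id})(0,\hat z)\|_\infty+[B\hat z]=o(1). \tag{15}$$

For the coordinates in $S$, write $E^lB\hat z=\alpha E^lHe+E^lA_S^Tu^\perp$. The first term is controlled by $[e]=O(1)$. The second is controlled by the analogue of (13) for the direction of $u^\perp$, together with (14).

For $j\in Z$, the vector $u^{(j)}=u-\hat z_j\psi_j$ is independent of $\psi_j$. The quantities to bound are $\langle\psi_j,u^{(j)}\rangle$ and

$$\big\langle\psi_j,A_SE^lA_S^Tu^{(j)}\big\rangle+\hat z_j\big\langle A_S^T\psi_j,E^lA_S^T\psi_j\big\rangle .$$

The last term is at most $(3h)^{l+2}$ in absolute value. The others are handled by (13) and (14). This proves (15).

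### Stage 3: the reduced iteration

For $d=T(0)$, the first free step is $t_0=\|d\|^2/\|Ad\|^2$. It gives

$$z_1=t_0\hat z,\qquad g_1=g_0-t_0(Hg_0-B\hat z).$$

Since $\|g_0\|^2=N^{1+o(1)}$, (14) shows that this step satisfies (5) with negligible errors. In particular $t_0<1$, by (11).

From there we run the free reduced iteration, and we use (5) with $\eta=c^2$. As long as $\varepsilon_k$ and $\hat g_k-\Phi^kg_0$ are negligible, we have $V(g_k)\ge c/2$, $|1-t_k|\le1$ and $\|g_{k+1}\|^2\ge\frac c4\|g_k\|^2$. So one step multiplies $\sqrt{\varepsilon_k}+\|\hat g_k-\Phi^kg_0\|$ by at most $c^{-O(1)}$. Both quantities thus remain negligible up to time $K+1$, and (11) gives

$$1/t_k=1+c\,b_k+O(c^{9/8})\qquad(k\le K). \tag{16}$$

*Case 2.* By (16), the free step of index $k_0(\gamma)$ exceeds $1$. The limited version follows the free one until the first index at which $t_k\ge1$. It then takes the step $1$, and $z$ vanishes. Its later steps are $\min(1,1/\rho(g_k))$.

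*Cases 1 and 3.* Here $\inf_k|b_k|>0$, so $t_k\ne1$ for $k\le K$. We apply Proposition 2 from time $K$. By (11),

$$\Delta=O(h\,c^{5/8})=o(c).$$

The points of the two intervals are therefore $1+c(1+\chi)+o(c)$ and $1+c(1-\chi)+o(c)$. They avoid $1$, because $\chi\ne1$.

The left side of (6) is $c^2(|1-\chi^2|+o(1))$, and its right side is $c^2(16+o(1))$. So (6) holds, because $\chi<\sqrt{17}$. Finally, $\varepsilon_K$ is negligible, hence smaller than $\eta^{C_0}$.

Thus $t_k\neq1$ for every $k$. In case 1 we have $b_k\ge1-\chi>0$, so all steps are smaller than $1$ and the two versions coincide.

In all three cases, uniformly in $k$, we have $|1-t_k|=O(h)$ and $z_k=\pi_k\hat z$ with $|\pi_k|\le1$.

### Stage 4: return to the algorithm

We have $x_1=(t_0-1)\lambda_S^*+t_0E\lambda_S^*$, so $[x_1]=O(h)$ and $\|x_1\|_\infty=O(1)$. For $k\ge1$, (1) reads

$$x_{k+1}=(1-t_k)x_k-t_k(Ex_k+\pi_kB\hat z).$$

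With (15), this gives

$$[x_{k+1}]\le O(h)\,[x_k]+o(1),\qquad\|x_{k+1}\|_\infty\le O(h)\,\|x_k\|_\infty+2[x_k]+o(1),$$

uniformly in $k$. Using (15) once more, we conclude that

$$\sup_{k\ge1}\Big(\|(G-\mathrm{Id})(x_k,z_k)\|_\infty+\|x_{k+1}\|_\infty\Big)=o(1).$$

Since $\delta$ is bounded below, Proposition 1 applies at every $k\ge1$. The reduced trajectory is therefore the trajectory of Table 1, and $T(\lambda^k)$ has support $S$. The coordinates of $\lambda^k$ in $S$ do not vanish for $k\ge1$, and those in $Z$ were determined in Stage 3. □
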